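# The Optimal Complexity of Personalized Federated Learning with Unbounded Softmax Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model in Personalized Federated Learning places one linear softmax head per client on a shared backbone. Convergence analyses usually assume that the training loss is globally smooth. This fails even for a smooth backbone, because the curvature grows with the norms of the heads. We determine the complexity of training this model under assumptions on the backbone alone. Reaching an $\varepsilon$-stationary point without degrading the backbone takes $\Theta(\varepsilon^{-3})$ rounds under full participation. With $r$ clients per round from an arbitrarily large population, it takes $\Theta(\varepsilon^{-3}+\varepsilon^{-11/2}/r)$ rounds. The upper bounds are attained by a natural-gradient method with $O(1)$ forward and backward passes per client and round. The lower bounds hold for randomized algorithms that choose their clients and observe full Jacobians. The proofs also apply to ordinary cross-entropy training with $G$-Lipschitz, $H$-smooth logits. For small $\varepsilon$, the optimal number of full-batch passes is $\Theta(H/\varepsilon^2)$, although the curvature of the loss can be of order $G^2\gg H$.

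## 1 Introduction

In Federated Learning (FL), clients train a model together while keeping their data [2]. When their tasks differ, a common design shares a feature extractor, the *backbone*, and gives each client its own linear classifier, the *head* [3, 4].

The PFLEGO algorithm of Nikoloutsopoulos, Koutsopoulos and Titsias [1] exploits an asymmetry in this design. A pass through the backbone is expensive, whereas a head can be trained cheaply on stored features. A PFLEGO client therefore takes many head steps but only $O(1)$ backbone passes per round. We ask how many such rounds training requires.

Existing theory does not answer this question. The analysis in [1] assumes bounded, Lipschitz gradients of the loss, and later analyses keep the Lipschitz assumption [6, 7]. For heads of norm $B$, however, the backbone gradient can be of order $B$ and the curvature of order $B^2$. The cheap head steps can themselves make $B$ large. As we show, a small head gradient can even force large heads.

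We call our method Anchored Fisher Descent (AFD). It works as follows. *(a)* Clients fit lightly regularized heads on stored features. *(b)* Besides the gradient, they backpropagate random noise from their logits. *(c)* From the resulting vectors the server estimates the Fisher matrix, which contains all curvature of order $B^2$. *(d)* The server takes a preconditioned step, which is limited only by the remaining curvature of order $B$.

Let $\varepsilon$ be the tolerance for the backbone gradient and $\delta\ge\varepsilon$ the tolerance for the head gradients. Our contributions are the following.

- Under full participation, AFD needs $O(\delta^{-1}\varepsilon^{-2})$ rounds.
- With $r$ sampled, stateless clients per round, it needs $O(\delta^{-1}\varepsilon^{-2}+\delta^{-5/2}\varepsilon^{-3}/r)$ rounds. The bound does not depend on the dimensions, the population size or the heterogeneity of the data.
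- Both bounds are optimal up to constant factors, already for two classes and one feature.
- We obtain matching upper and lower bounds for non-personalized cross-entropy training.

Section 2 reviews related work. Section 3 gives the model, the algorithm and its guarantees. Section 4 states the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Personalized FL with a shared backbone.** FedPer [3], FedRep [4] and PFLEGO [1] keep the heads on the clients. FedRecon [5] rebuilds them at each visit, as we do. The nonconvex rates of Pillutla et al. [6] and Chen et al. [7] require global smoothness. Mishchenko et al. [8] assume cocoercivity and a backbone that is optimal for all clients. None of these assumptions follows from smoothness of the backbone.

**Composite and second-order methods.** With heads fixed at norm $B$, the curvature lies between $-O(B)$ and $O(B^2)$. Accelerated methods then need $\tilde O(B^{3/2}/\varepsilon^2)$ gradients [9, 10]. For general functions with these curvature bounds, linear-span methods cannot do better [11]. The prox-linear method needs $O(B/\varepsilon^2)$ iterations, but each solves a subproblem involving the full Jacobian [10]. We reach that iteration count with $O(1)$ backward passes per iteration on average.

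Our ingredients are natural gradients [12], backpropagated curvature samples [13], stability of the logistic Hessian [14], reuse of curvature estimates [15], and sketches whose size is an effective dimension [16].

**Variance reduction.** We use the PAGE estimator [18], with normalized steps as in SPIDER [17]. The observation that variance depends on the product of the upper and lower curvature bounds appears in [19]. Here it has to be combined with a preconditioner and with heads that change as the backbone moves.

**Lower bounds.** Carmon et al. [20] and Arjevani et al. [21] treat general smooth objectives. Our full-participation bound is a reduction to [20]. The bound for sampled clients needs a new construction, since all noise must come from the softmax loss of a smooth backbone. Hiding a descent path goes back to Vavasis [22]. Spreading hidden information weakly over many components is also the approach of Peng, Tang and Jia [23] to finite sums.

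## 3 Proposed Framework

### 3.1 Personalized FL Setting

There are $I$ clients with weights $\alpha_i\ge0$ that sum to one. Client $i$ has $N_i$ examples and at most $K$ classes, where $K\ge2$. Write $\phi_{ij}(\theta)\in\mathbb R^M$ for the features of its $j$-th example, and $\ell$ for the softmax cross-entropy. The objective of [1] is

$$\mathcal L(\theta,W)=\sum_i\alpha_i\ell_i(W_i,\theta),\qquad \ell_i(W_i,\theta)=\frac1{N_i}\sum_j\ell\big(W_i\phi_{ij}(\theta),y_{ij}\big).$$

The heads are unconstrained, and training starts at $\theta=0$. Heads and head gradients carry the Frobenius norm, and other matrices carry the operator norm. We write $\|d\|_P^2=d^\top Pd$.

**Assumption 1.** Each $\phi_{ij}$ is $C^2$ and satisfies $\|\phi_{ij}\|\le1$, $\|D\phi_{ij}\|\le1$ and $\|D^2\phi_{ij}\|\le1$ everywhere.

Other constant bounds reduce to these by rescaling. Fix $0<\varepsilon\le\delta\le1$ and put

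$$B=\frac{2\log K}{\delta}\ge1,\qquad \lambda=\frac{\log K}{B^2},\qquad \gamma=\frac{10^{-4}\varepsilon}{\sqrt B}.$$

Then $\lambda B=\delta/2$ and $B\gamma\le2\cdot10^{-4}\log K$. Define

$$\mathcal L_\lambda(\theta,W)=\mathcal L(\theta,W)+\frac\lambda2\sum_i\alpha_i\|W_i\|^2,\qquad \Phi(\theta)=\min_W\mathcal L_\lambda(\theta,W)\in[0,\log K].$$

**Definition.** The pair $(\theta,W)$ is an *$(\varepsilon,\delta)$-solution* if

$$\|\nabla_\theta\mathcal L(\theta,W)\|\le\varepsilon,\qquad \sum_i\alpha_i\|\nabla_{W_i}\ell_i(W_i,\theta)\|^2\le\delta^2,\qquad \Phi(\theta)\le\Phi(0)+\tfrac1{10}.$$

The first two conditions concern the unregularized loss. The third says that the backbone has not become noticeably worse. It excludes useless stationary points, such as $W=0$ in a region where the features vanish. Our upper bounds guarantee this condition, and our lower bounds use it.

Implicit constants depend at most on $K$.

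### 3.2 The Proposed Algorithm

#### 3.2.1 Client Participation Process

In one *round*, the server broadcasts at most three parameter vectors to at most $r$ clients and receives their replies. A *pass* evaluates the backbone on one client's data at one of these vectors. Computation on stored features is not counted, and we treat strongly convex head problems as solved exactly.

Under sampling, AFD draws clients independently with probabilities $\alpha_i$. Most clients may never take part in training. The output therefore consists of three vectors, from which any client can compute its own head.

#### 3.2.2 Client and Server Updates

**Client side.** Given a checkpoint $\bar\theta$, client $i$ computes its *anchor*

$$A_i=\arg\min_V\ \ell_i(V,\bar\theta)+\tfrac\lambda2\|V\|^2 .$$

At a point $\theta$, its head $W_i^{\bar\theta}(\theta)$ is the minimizer in

$$\Phi_i^{\bar\theta}(\theta)=\min_V\ \ell_i(V,\theta)+\tfrac\lambda2\|V\|^2+\tfrac1{2B}\|V-A_i\|^2. \tag{1}$$

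Put $\Phi^{\bar\theta}=\sum_i\alpha_i\Phi_i^{\bar\theta}$. Note that $W_i^{\bar\theta}(\bar\theta)=A_i$ and $\Phi^{\bar\theta}(\bar\theta)=\Phi(\bar\theta)$.

Let $J_{ij}=D\phi_{ij}(\theta)$. Let $S_{ij}=\operatorname{diag}(p_{ij})-p_{ij}p_{ij}^\top$, where $p_{ij}$ is the vector of predicted probabilities. The Fisher matrix and its damped versions are

$$F_i=\frac1{N_i}\sum_jJ_{ij}^\top W_i^\top S_{ij}W_iJ_{ij},\qquad P_i=F_i+B\,\mathrm{Id},\qquad P=\sum_i\alpha_iP_i .$$

With independent standard Gaussian vectors $\nu_j$, one backward pass produces the *Fisher sample*

$$z_i=N_i^{-1/2}\sum_jJ_{ij}^\top W_i^\top S_{ij}^{1/2}\nu_j\sim\mathcal N(0,F_i).$$

**Server side.** From a collection of Fisher samples, the server forms $\hat P=B\,\mathrm{Id}+\operatorname{mean}(zz^\top)$. Its step is

$$\operatorname{Step}(g,\hat P)=\begin{cases}-\gamma\,\hat P^{-1}g/\|g\|_{\hat P^{-1}}&\text{if }\|g\|_{\hat P^{-1}}>5\gamma,\\ 0&\text{otherwise.}\end{cases}$$

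Training ends with a short procedure $\operatorname{Finish}(\theta,W)$, during which the heads are frozen. Starting at $\theta$, it takes $\lceil B\rceil$ gradient steps of size $1/(7B^2)$ on

$$\psi(\theta')=\mathcal L(\theta',W)+2B\|\theta'-\theta\|^2 .$$

Gradients of $\mathcal L$ are exact under full participation. Otherwise each is averaged over $\lceil B/\gamma^2\rceil$ sampled clients. The procedure returns $W$ and a uniformly random one of the points at which it took a gradient.

Below, $C$ is a sufficiently large constant.

**Algorithm 1 (AFD with sampled clients).** Let $T=\lceil100(\log K+1)/\gamma^2\rceil$, $n=\lceil CB/\gamma\rceil$ and $n_0=\lceil CB/\gamma^2\rceil$. Every batch is drawn afresh.

1. Set $\theta_0=\bar\theta=0$. Let $g_0$ be the mean of $\nabla\Phi_i^{\bar\theta}(\theta_0)$ over $n_0$ clients.
2. For $t=0,\dots,T-1$:
   - Form $\hat P_t$ from the Fisher samples of $n$ clients, taken at $(W_i^{\bar\theta}(\theta_t),\theta_t)$.
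   - Set $\theta_{t+1}=\theta_t+\operatorname{Step}(g_t,\hat P_t)$.
   - With probability $\gamma$, set $\bar\theta=\theta_{t+1}$ and let $g_{t+1}$ be the mean of $\nabla\Phi_i^{\bar\theta}(\theta_{t+1})$ over $n_0$ clients.
   - Otherwise, let $g_{t+1}$ be $g_t$ plus the mean of $\nabla\Phi_i^{\bar\theta}(\theta_{t+1})-\nabla\Phi_i^{\bar\theta}(\theta_t)$ over $n$ clients.
3. Choose $t<T$ uniformly. Run Finish from $\theta_t$ with the heads of iteration $t$.

**Algorithm 2 (AFD with full participation).** Starting from $\theta=0$, repeat the following epoch.

1. Set every head to its anchor at the current $\theta$, and freeze it.
2. For $\lceil C/\varepsilon\rceil$ rounds, collect $z=\sum_i\sqrt{\alpha_i}\,z_i$ at this $\theta$. Form $\hat P$ from these vectors.
3. Apply $\theta\leftarrow\theta+\operatorname{Step}(\nabla_\theta\mathcal L,\hat P)$ up to $\lceil1/\varepsilon\rceil$ times, stopping at the first zero step.
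4. If a zero step occurred and $\sum_i\alpha_i\|\nabla_{W_i}\ell_i+\lambda W_i\|^2\le\delta^2/16$, run Finish and stop.

### 3.3 The Geometry of Softmax Heads

The first proposition shows that the large part of the curvature has small trace and changes slowly.

**Proposition 1.** *Fix a head with $\|W_i\|\le B$.*

*(a) We have $\|\nabla_\theta\ell_i\|\le\sqrt2B$, $\operatorname{tr}F_i\le B^2$ and $\|\nabla^2_\theta\ell_i-F_i\|\le2B$.*

*(b) If $\|\theta'-\theta\|\le1/(4B)$, then $P_i(\theta)/4\preceq P_i(\theta')\preceq4P_i(\theta)$ and $\nabla^2_\theta\ell_i(W_i,\theta')\preceq4P_i(\theta)$.*

*Proof.* Part (a) follows from the chain rule, $\|\nabla\ell\|\le\sqrt2$ and $0\preceq S_{ij}\preceq\mathrm{Id}$.

In (b), the logits move by at most $1/4$, so each probability changes by a factor of at most $e^{1/2}<2$. Since $v^\top Sv=\min_m\sum_kp_k(v_k-m)^2$, we get $S_{ij}(\theta')\preceq2S_{ij}(\theta)$. Also $\|W_i(J_{ij}(\theta')-J_{ij}(\theta))\|\le1/4$. Hence $F_i(\theta')\preceq4F_i(\theta)+\mathrm{Id}/4$. The claims follow from (a) and symmetry in $\theta,\theta'$. ∎

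The second shows that the anchor keeps gradient differences small in the same metric, although the head is refitted.

**Proposition 2.** *Anchors and minimizers of (1) have norm at most $B$. The function $f=\Phi_i^{\bar\theta}$ is differentiable, with $\nabla f(\theta)=\nabla_\theta\ell_i(W_i^{\bar\theta}(\theta),\theta)$. If $P_i$ is evaluated at $(W_i^{\bar\theta}(\theta),\theta)$ and $\|d\|\le1/(4B)$, then*

$$f(\theta+d)\le f(\theta)+\langle\nabla f(\theta),d\rangle+2\|d\|_{P_i}^2, \tag{2}$$

$$\|\nabla f(\theta+d)-\nabla f(\theta)\|\le12B\|d\|_{P_i}. \tag{3}$$

*Proof.* Convexity in the head gives $\langle\nabla_V\ell_i,V\rangle\ge\ell_i(V,\theta)-\ell_i(0,\theta)\ge-\lambda B^2$. The optimality condition for the anchor then gives $\|A_i\|\le B$. For the minimizer $V$ of (1), it gives $\lambda\|V\|^2+\langle V-A_i,V\rangle/B\le\lambda B^2$, which is impossible if $\|V\|>B$.

On $\{\|V\|\le B\}$, the second derivative of the objective in (1) along a direction $(d,U)$ is at least

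$$-\sqrt2B\|d\|^2-2\sqrt2\|U\|\|d\|+\|U\|^2/B\ge-4B\|d\|^2 .$$

Partial minimization preserves convexity, so $\tilde f=f+2B\|\cdot\|^2$ is convex. Freezing the head gives an upper bound on $\tilde f$ that touches it at $\theta$ and has curvature at most $B^2+6B\le7B^2$. Thus $\tilde f$ is differentiable and $7B^2$-smooth, and $f$ has the stated gradient. Freezing the head and using Proposition 1(b) also gives (2).

By the standard inequality for smooth convex functions [24, Theorem 2.1.5] and by (2),

$$\|\nabla\tilde f(\theta+d)-\nabla\tilde f(\theta)\|^2\le14B^2\big(\tilde f(\theta+d)-\tilde f(\theta)-\langle\nabla\tilde f(\theta),d\rangle\big)\le56B^2\|d\|^2_{P_i}.$$

Removing the quadratic term adds at most $4B\|d\|$ to the norm. This proves (3). ∎

### 3.4 Convergence Rate

**Proposition 3.** *Under Assumption 1, with probability at least $9/10$:*

*(a) Algorithm 2 returns an $(\varepsilon,\delta)$-solution within $O\big(\frac1{\delta\varepsilon^2}\big)$ rounds.*

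*(b) Algorithm 1 returns an $(\varepsilon,\delta)$-solution within $O\big(\frac1{\delta\varepsilon^2}+\frac1{r\,\delta^{5/2}\varepsilon^3}\big)$ rounds, for every $r\ge1$.*

The proof is in Appendix A.

### 3.5 Computational Complexity

Each request to a client costs at most three forward and two backward passes, and the reply is one vector. Algorithm 2 also collects one scalar per client. The head problems have condition number $O(\delta^{-2})$ and use stored features only.

The server does more work than in PFLEGO. It stores a batch of Fisher samples and applies $\hat P^{-1}$ by the Woodbury identity, at a cost linear in the dimension of $\theta$ and polynomial in $1/\varepsilon$.

The table compares the bounds for $\delta=\varepsilon$. For the earlier methods we substitute curvature between $-B$ and $B^2$, variance $B^2$, and $B\asymp1/\varepsilon$ into their standard guarantees. We ignore the cost of updating their heads.

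| Method | Rounds, full participation | Passes, sampled clients |
|---|---|---|
| Gradient descent or SGD | $\varepsilon^{-4}$ | $\varepsilon^{-8}$ |
| Acceleration [9, 10], up to logarithms | $\varepsilon^{-7/2}$ | – |
| SPIDER or PAGE [17, 18] | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| AFD, and the lower bound | $\varepsilon^{-3}$ | $\varepsilon^{-11/2}$ |

## 4 Lower Bounds

We now give the algorithm more power. A pass reveals the client's labels, features and full Jacobians. Clients may be chosen adaptively and revisited. The algorithm outputs only $\theta$, and it *succeeds* if some choice of heads, of any norms, makes $(\theta,W)$ a solution.

**Proposition 4.** *There are constants $c,\delta_0>0$ with the following property. Let $\varepsilon\le\delta\le\delta_0$. Consider a randomized algorithm that succeeds with probability at least $9/10$ on all instances satisfying Assumption 1 with two classes, $M=1$ and equal weights.*

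*(a) It needs at least $c\,\delta^{-1}\varepsilon^{-2}$ rounds, for any values of $I$ and $r$.*

*(b) For some $I\asymp(\delta\varepsilon)^{-2}$, it needs at least $c\,\delta^{-5/2}\varepsilon^{-3}$ passes, even if each pass uses its own adaptively chosen point.*

The proof is in Appendix B. A round contains at most $3r$ passes, so Propositions 3 and 4 give our main result.

**Corollary 1.** *For $\varepsilon\le\delta\le\delta_0$, the minimax number of rounds is $\Theta(\delta^{-1}\varepsilon^{-2})$ under full participation. With $r$ clients per round and arbitrary population size, it is*

$$\Theta\!\left(\frac1{\delta\varepsilon^2}+\frac1{r\,\delta^{5/2}\varepsilon^3}\right).$$

For $\delta=\varepsilon$, the best guarantee on the squared gradient norm after $T$ rounds is therefore of order $T^{-2/3}+(rT)^{-4/11}$. More clients per round give a linear speedup until $r\asymp\varepsilon^{-5/2}$, and none afterwards.

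**Corollary 2.** *Consider the average cross-entropy $\mathcal L(\theta)$ of a single network with at most $K$ classes and $\mathcal L(0)\le\log K$. Suppose that, on each example, the first and second derivatives of the logits have norms at most $G$ and $H$. Let $G^2/H$ be sufficiently large and $\varepsilon G^3/H^2$ sufficiently small. The minimax cost of finding $\theta$ with $\|\nabla\mathcal L(\theta)\|\le\varepsilon$ and $\mathcal L(\theta)\le\mathcal L(0)+1/10$ is*

$$\Theta(H/\varepsilon^2)\ \text{full-batch passes},\qquad\text{or}\qquad\Theta(G^2\sqrt H/\varepsilon^3)\ \text{single-example passes}.$$

*The upper bounds use only forward and backward passes.*

The proof is in Appendix C. For comparison, the full-batch guarantees of gradient descent and of accelerated methods are $O(G^2/\varepsilon^2)$ and $\tilde O(G\sqrt H/\varepsilon^2)$.

## 5 Conclusions

We have determined how many backbone rounds are needed to train unconstrained softmax heads on a smooth shared backbone. Large heads make the problem strictly harder than globally smooth theory suggests. The softmax structure recovers part of the loss, and sampled Fisher preconditioning attains the optimal rate.

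Several questions remain. First, the bound for sampled clients is a worst case over the population size, and the exact rate for $r\ll I\ll(\delta\varepsilon)^{-2}$ is open. Second, our hard backbones are general smooth maps, so particular architectures may be easier. Third, the results concern stationarity of the training loss. We have not studied test accuracy or run experiments.

## References

1. S. Nikoloutsopoulos, I. Koutsopoulos, M. K. Titsias. Personalized federated learning with exact stochastic gradient descent. arXiv:2202.09848.
2. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. M. G. Arivazhagan et al. Federated learning with personalization layers. arXiv:1912.00818.
4. L. Collins et al. Exploiting shared representations for personalized federated learning. ICML, 2021.
5. K. Singhal et al. Federated reconstruction: partially local federated learning. NeurIPS, 2021.
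6. K. Pillutla et al. Federated learning with partial model personalization. ICML, 2022.
7. Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409.
8. K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285.
9. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
10. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program., 2019.
11. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
12. S. Amari. Natural gradient works efficiently in learning. Neural Computation, 1998.
13. J. Martens, I. Sutskever, K. Swersky. Estimating the Hessian by back-propagating curvature. ICML, 2012.
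14. F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.
15. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
16. Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl., 2023.
17. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
18. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: a simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
19. Z. Allen-Zhu. Natasha: faster non-convex stochastic optimization via strongly non-convex parameter. ICML, 2017.
20. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
21. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
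22. S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
23. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
24. Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
25. V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.

## Appendix A. Proof of Proposition 3

### A.1 The final steps

Put $\Gamma=13\gamma$. Call $(\theta,W)$ *ready* if every head has norm at most $B$ and

$$\|\nabla_\theta\mathcal L\|_{P^{-1}}\le\Gamma,\qquad\sum_i\alpha_i\|\nabla_{W_i}\ell_i\|^2\le(3\delta/4)^2,\qquad\mathcal L_\lambda(\theta,W)\le\Phi(0)+\tfrac1{20}.$$

**Lemma A.** *Started at a ready pair, Finish returns a solution with probability at least $0.99$.*

*Proof.* Let $P=P(\theta)$. By Proposition 1, $P(\theta')\preceq\nabla^2\psi(\theta')\preceq7B^2\mathrm{Id}$ everywhere. The ellipsoid $\|d\|_P\le9\Gamma$ lies in the ball of radius $1/(4B)$. On this ellipsoid,

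$$\psi(\theta+d)-\psi(\theta)\ge-\Gamma\|d\|_P+\|d\|_P^2/8 .$$

The right side exceeds $\Gamma^2$ on the boundary. By convexity, the set $\{d:\psi(\theta+d)\le\psi(\theta)+\Gamma^2\}$ lies in the ellipsoid, and $\min\psi\ge\psi(\theta)-2\Gamma^2$.

A step with gradient error $e$ increases $\psi$ by at most $(\|e\|^2-\|\nabla\psi\|^2)/(14B^2)$. Each error has $\mathbb E\|e\|^2\le2B\gamma^2$. By Markov's inequality, the squared errors sum to at most $14B^2\Gamma^2$ with probability at least $0.998$.

On this event every iterate has $\psi\le\psi(\theta)+\Gamma^2$. The average of $\|\nabla\psi\|^2$ over the steps is at most $42B\Gamma^2\le10^{-4}\varepsilon^2$. So, except with further probability $0.001$, the returned point $\theta+d$ has $\|\nabla\psi\|\le\varepsilon/2$. Then

$$\|\nabla_\theta\mathcal L(\theta+d,W)\|\le\varepsilon/2+4B\|d\|\le\varepsilon/2+36\sqrt B\,\Gamma\le\varepsilon .$$

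The head gradient is $N_i^{-1}\sum_j(p_{ij}-e_{y_{ij}})\phi_{ij}^\top$, where $e_y$ is the $y$-th basis vector. Along the segment from $\theta$ to $\theta+d$, its derivative has norm at most

$$(d^\top F_id)^{1/2}+\sqrt2\|d\|\le(2+\sqrt2)\|d\|_{P_i(\theta)}.$$

The root mean square of the head gradients therefore changes by at most $31\Gamma\le\delta/4$. Finally, $\Phi(\theta+d)\le\mathcal L_\lambda(\theta,W)+\Gamma^2\le\Phi(0)+1/10$. ∎

### A.2 Full participation

We use the following consequence of [25]. Suppose a centered Gaussian vector has covariance $\Sigma$ with $\|\Sigma\|\le1$, and let $s\ge1$. Then $C'(\operatorname{tr}\Sigma+s)$ samples estimate $\Sigma$ to operator-norm error $1/2$ with probability at least $1-e^{-s}$, where $C'$ is absolute.

Let $P$ be evaluated at the start of an epoch. The covariance of $P^{-1/2}z$ has norm at most $1$ and trace at most $B=O(1/\varepsilon)$. For large $C$, with probability at least $0.99$, we therefore have $P/2\preceq\hat P\preceq3P/2$ in each of the first $O(1/(\delta\varepsilon))$ epochs. Assume this event.

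Each step has length at most $\gamma/\sqrt B$, so an epoch stays within distance $1/(4B)$ of its start. There the Hessian is at most $8\hat P$. Every nonzero step thus decreases $\mathcal L_\lambda$ by at least $5\gamma^2-4\gamma^2=\gamma^2$.

An epoch with no zero step decreases $\Phi$ by at least $\gamma^2/\varepsilon=\Omega(\delta\varepsilon)$. Suppose instead that a zero step occurs and the test in line 4 fails. The regularized head objectives are $2$-smooth, so refitting the heads gains at least $\delta^2/64\ge\delta\varepsilon/64$. Hence there are $O(1/(\delta\varepsilon))$ epochs, each with $O(1/\varepsilon)$ rounds.

When the test succeeds, $P(\theta)\succeq\hat P/6$. This gives $\|\nabla_\theta\mathcal L\|_{P(\theta)^{-1}}\le5\sqrt6\gamma\le\Gamma$. The head gradients have root mean square at most $\delta/4+\lambda B=3\delta/4$, and $\mathcal L_\lambda$ has never increased. The pair is ready, and Lemma A proves (a).

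### A.3 Sampled clients

Let $\Phi_t$, $W_t$ and $P_t$ be the anchored objective, the heads and the damped Fisher matrix of iteration $t$. The heads are defined for all clients, whether sampled or not. Put

$$d_t=\theta_{t+1}-\theta_t,\qquad e_t=\frac{\|g_t-\nabla\Phi_t(\theta_t)\|}{\sqrt B},\qquad\Delta_t=\frac{\|\hat P_t-P_t\|}{B}.$$

**Estimation errors.** Since $\mathbb E\|z_i\|^4\le3B^4$, a Frobenius-norm bound gives $\mathbb E\Delta_t^2\le3B^2/n\le3B\gamma/C$. This is at most $1$ for large $C$. Both $P_t$ and $\hat P_t$ dominate $B\,\mathrm{Id}$, so each is at most $1+\Delta_t$ times the other. In particular,

$$\|d_t\|_{P_t}^2\le(1+\Delta_t)\gamma^2,\qquad \|d_t\|\le\gamma/\sqrt B\le1/(4B).$$

The gradient batches are conditionally unbiased. Proposition 1(a) and (3) yield

$$\mathbb Ee_{t+1}^2\le\gamma\frac{2B}{n_0}+(1-\gamma)\Big(\mathbb Ee_t^2+\frac{288B\gamma^2}{n}\Big).$$

By induction, $\mathbb Ee_t^2\le2B/n_0+288B\gamma/n\le290\gamma^2/C$.

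Define $X=\sum_{t<T}(\gamma e_t+2\gamma^2\Delta_t)$. Since $T\gamma^2$ and $B\gamma$ are bounded, we can choose $C$ so that

$$\mathbb EX\le\tfrac1{2000},\qquad\Pr(e_t>\gamma\ \text{or}\ \Delta_t>1)\le0.01\quad\text{for every }t. \tag{4}$$

**Descent.** By (2) and the definition of the step,

$$\Phi_t(\theta_{t+1})\le\Phi_t(\theta_t)-3\gamma^2\mathbf 1\{d_t\ne0\}+\gamma e_t+2\gamma^2\Delta_t .$$

Let $D_t=\sum_i\alpha_i\|W_{t,i}-A_i\|^2$, with the anchors of iteration $t$. Let $D'_{t+1}$ be the same quantity at $\theta_{t+1}$, before the checkpoint is possibly changed. Then $D_0=0$ and $D_{t+1}\le D'_{t+1}$.

The checkpoint changes independently with probability $\gamma$. By (1), a change lowers the anchored objective by at least $D'_{t+1}/(2B)$. Summing over $t$ shows that $\Phi_t(\theta_t)\le\Phi(0)+X$ for all $t$, and that

$$3\gamma^2\sum_{t<T}\Pr(d_t\ne0)+\frac\gamma{2B}\sum_{t<T}\mathbb ED_t\le\log K+1 .$$

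For the random index $t$ of line 3, it follows that $\Pr(d_t\ne0)\le1/300$ and $\mathbb ED_t\le B\gamma/50$. By (4) and Markov's inequality, with probability at least $0.97$,

$$d_t=0,\qquad e_t\le\gamma,\qquad\Delta_t\le1,\qquad X\le\tfrac1{20},\qquad D_t\le(\log K)^2/4 .$$

On this event, $\|\nabla\Phi_t(\theta_t)\|_{P_t^{-1}}\le5\sqrt2\gamma+\gamma\le\Gamma$. Optimality in (1) bounds the root mean square of the head gradients by $\lambda B+\sqrt{D_t}/B\le3\delta/4$. Also $\mathcal L_\lambda(\theta_t,W_t)\le\Phi_t(\theta_t)\le\Phi(0)+1/20$. The pair is ready, and Lemma A applies.

**Cost.** An iteration takes $O(1+B/(\gamma r))$ rounds in expectation. Finish takes $O(B+B^2/(\gamma^2r))$ rounds. As $B\gamma=O(1)$, the expected total is

$$O\Big(\frac1{\gamma^2}+\frac B{r\gamma^3}\Big)=O\Big(\frac B{\varepsilon^2}+\frac{B^{5/2}}{r\varepsilon^3}\Big).$$

The total exceeds twenty times its mean with probability at most $0.05$. This proves (b). ∎

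## Appendix B. Proof of Proposition 4

Put $b=1/(10\delta)$, which is large because $\delta\le\delta_0$. In this appendix clients are indexed by $j$, and $\mathrm i$ is the imaginary unit.

### B.1 Encoding a norm in a softmax loss

The next lemma builds clients whose losses behave like increasing functions of $\|Z_j\|$, whatever their heads are.

**Lemma B.** *There is an absolute constant $R\ge4$ with the following property. Let $C_1\ge1$ and $0<\vartheta\le1/40$. Let $Z_1,\dots,Z_I$ be $C^2$ maps into $\mathbb R^5$ with*

$$1\le\|Z_j\|\le b,\qquad\|Z_j(0)\|\le2,\qquad\|DZ_j\|\le C_1\sqrt b,\qquad\|D^2Z_j\|\le C_1 .$$

*Put $\xi=\sqrt b\,\theta/C_1$. There is an instance satisfying Assumption 1 in which a pass of client $j$ is determined by $Z_j(\xi)$ and $DZ_j(\xi)$. At every solution of this instance:*

*(i) Some client has $\|Z_j\|\le R$.*

*(ii) There are numbers $c_j\ge0$ and vectors $E_j$ with $\|E_j\|\le\vartheta$ such that*

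$$\mathcal G:=\frac1I\sum_jc_j\,DZ_j^\top(Z_j+E_j)\quad\text{satisfies}\quad\|\mathcal G\|\le\frac{C_1\varepsilon}{\sqrt b}.$$

*(iii) For every $R_1\ge1$, all but at most $I/50$ of the clients with $\|Z_j\|\le R_1$ have $c_j\ge c_*$, where $c_*>0$ depends only on $R_1$.*

*Proof.* For $n$ uniform on the unit sphere of $\mathbb R^5$,

$$\mathbb E[\tanh(\langle z,n\rangle)n]=g(\|z\|)\frac z{\|z\|},\qquad g(s):=\mathbb E[n_1\tanh(sn_1)]\ge c\min(1,s).$$

For every $\vartheta'>0$ there is a finite list of unit vectors whose average approximates this expectation to within $\vartheta'\min(1,\|z\|)$ for all $z$. Indeed, $u\mapsto\tanh(su)/\min(1,s)$ is monotone and bounded by $1$ on $[-1,1]$. It is therefore a bounded constant plus a mixture of threshold indicators of total mass at most $2$. The uniform law of large numbers for half-spaces then gives the list. Fix one with $\vartheta'$ a small multiple of $\vartheta/b$.

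For each listed $n$, client $j$ holds two examples with feature $\langle Z_j(\xi),n\rangle/b$, one with each label. It holds equally many further examples, all with feature $50/b$ and the first label. Assumption 1 follows from the bounds on $Z_j$.

Write the difference between the two head weights as $2bv$. The client's loss is

$$l(v,Z_j)=\tfrac12\log(1+e^{-100v})+\tfrac12\operatorname{mean}_n\log\big(2\cosh(v\langle Z_j,n\rangle)\big).$$

*(i)* Taking $v=1/20$ shows that $\Phi(0)\le0.36$, so a solution has $\Phi\le0.46$. If $|v|\le1/200$, then $l\ge1/2$. If $|v|>1/200$, then

$$l\ge\tfrac12|v|\operatorname{mean}_n|\langle Z_j,n\rangle|\ge c'\|Z_j\|$$

for an absolute $c'>0$. Thus $\min_vl\ge1/2$ whenever $\|Z_j\|$ exceeds a suitable constant $R$.

*(ii)* By the choice of the list, $\nabla_Zl=c_j(Z_j+E_j)$ with $\|E_j\|\le\vartheta$ and

$$c_j=\frac{|v|\,g(|v|\|Z_j\|)}{2\|Z_j\|}.$$

Hence $\mathcal G=\nabla_\xi\mathcal L=(C_1/\sqrt b)\nabla_\theta\mathcal L$.

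*(iii)* Suppose $\|Z_j\|\le R_1$ and $|v|\le v_1:=\min(1/100,R_1^{-2})$. Then $\partial_vl\le-50/(1+e)+1/2\le-1$. The squared head gradient is at least $1/(2b^2)=50\delta^2$, which can hold for at most $I/50$ clients. For $|v|>v_1$ and $1\le\|Z_j\|\le R_1$, the formula for $c_j$ gives a positive lower bound. ∎

Fix a smooth nondecreasing function $\chi$ with $\chi(q)=q$ for $q\le R^2+1$ and $\chi$ constant for $q\ge2R^2$.

### B.2 The bound on rounds

We use the following result [20, Theorem 2]. For every small $\eta$ and every randomized algorithm that queries values and derivatives, there is a smooth $f$ with $1$-Lipschitz gradient and $f(0)-\inf f\le1$ such that, with probability at least $1/2$, none of the first $c\eta^{-2}$ queries has $\|\nabla f\|\le\eta$.

Put $q=2+f(\xi)-f(0)\ge1$, and give all clients $Z=(0,0,0,0,\sqrt{\chi(q)})$. Wherever $\chi$ is not locally constant, $\|\nabla f\|^2\le2(f-\inf f)\le4R^2$. Lemma B therefore applies with an absolute $C_1$.

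At a solution, (i) gives $q\le R^2$. By (ii) and (iii), $\mathcal G$ equals $\nabla f$ times a scalar that is bounded below by a positive constant. Hence $\|\nabla f(\xi)\|=O(\varepsilon/\sqrt b)$. A round can be simulated with three queries to $f$, so $\Omega(b/\varepsilon^2)$ rounds are necessary. This proves (a).

### B.3 The bound on passes

The parameter will consist of a clock and two registers. The clock can advance only when a register is aligned with the next secret sign vector. While one register holds the current sign vector, each client reveals one bit of the next. Every stage will thus cost $\Omega(I)$ passes.

**Construction.** Let $C_1$ be the absolute constant obtained below, and let $\zeta>0$ be a small constant chosen after it. The constant $\delta_0$ is chosen last. Put

$$I=\Big\lfloor\frac{\zeta^2b^2}{C_1^2\varepsilon^2}\Big\rfloor,\qquad\eta=\sqrt{b/I},\qquad T=\Big\lfloor\frac1{4\eta}\Big\rfloor,\qquad\vartheta=\eta^2/b .$$

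Then $I$ is large, $\eta$ is small, and $C_1\varepsilon/\sqrt b\le\zeta\eta$.

Let $\xi=(t,a^0,a^1)\in\mathbb R\times\mathbb C^I\times\mathbb C^I$, identifying $\mathbb C$ with $\mathbb R^2$. Draw independent uniform *keys* $s_1,\dots,s_T\in\{\pm1\}^I$, and let $s_{-1}=s_0$ be the all-ones vector. Key $k$ belongs to register $[k]:=k\bmod2$.

Fix the following smooth functions.

- $\omega$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $h$ is odd and nondecreasing, and equal to $1$ on $[1/2,\infty)$.
- $\kappa$ vanishes on $[0,1]$ and satisfies $\kappa''(u)=\omega(u-1)$. Thus $u^2\le8+4\kappa(u)$ for $u\ge0$.
- $\tau$ is nondecreasing, equal to $t$ for $t\le2T$, and at most $2T+1$. Its first two derivatives are bounded by an absolute constant.

Define scores $\sigma_k$, locks $\beta_k$ and a gate $\Psi\in[0,1]$ by

$$\sigma_k=\frac1I\sum_js_{kj}\,h\big(\sqrt I\operatorname{Re}a_j^{[k]}\big),\qquad\beta_k=\omega(4\sigma_k-1),\qquad\beta_0=1,$$

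$$\Psi=1+\sum_{k=1}^T\omega(t-2k+1)(\beta_k-\beta_{k-1}).$$

For $m\in\{0,1\}$, define targets of modulus one by

$$u_j^m(t)=\prod_{1\le k\le T,\ [k]=m}\exp\big(\mathrm i\pi\,\omega(t-2k+2)\,\mathbf 1\{s_{kj}\ne s_{k-2,j}\}\big).$$

Stage $k$ has two phases.

- For $t\in[2k-2,2k-1]$, the target of register $[k]$ rotates from $s_{k-2}$ to $s_k$. The gate equals $\beta_{k-1}$ and does not depend on this register.
- For $t\in[2k-1,2k]$, the targets stay at $s_{k-1}$ and $s_k$, and the gate moves from $\beta_{k-1}$ to $\beta_k$.

In particular, whenever the gate depends on $\beta_k$, the target of register $[k]$ is $s_k$. Finally, set

$$q=2-\eta\tau(t)+2R^2(1-\Psi)+\frac1I\sum_{m,j}\kappa\big(\sqrt I|a_j^m|\big),$$

$$Z_j=\Big(b\,\mathrm{cl}(a_j^0/\sqrt b)-\Psi u_j^0,\ \ b\,\mathrm{cl}(a_j^1/\sqrt b)-\Psi u_j^1,\ \ \sqrt{\chi(q)}\Big)\in\mathbb C^2\times\mathbb R .$$

Here $\mathrm{cl}:\mathbb C\to\mathbb C$ is a fixed smooth, compactly supported map of modulus at most $1/4$ that is the identity on $|z|\le1/8$.

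The scores, the gate and each target have first and second derivatives bounded by absolute constants. The last term of $q$ has Hessian norm at most $1$, and its gradient is bounded where $q\le2R^2$. Moreover, $2-\eta\tau\ge1$ and $\|Z_j(0)\|=2$. Lemma B therefore applies with an absolute $C_1$.

**Lemma C.** *Every solution has $\sigma_T>1/4$.*

*Proof.* Consider a solution, so that $\|\mathcal G\|\le\zeta\eta$.

*Step 1: localization.* Lemma B(i) gives $q\le R^2$. Hence $\Psi\ge1/2$ and $\|a^0\|^2+\|a^1\|^2\le16+4R^2$. Both $\chi$ and $\mathrm{cl}$ act as the identity near this point.

The mean of $\|Z_j\|^2$ over the clients is now bounded by an absolute constant. Markov's inequality and Lemma B(iii) show that at least $0.96I$ clients have $c_j\ge c_*$, for an absolute $c_*>0$. Call these clients *good*. Put

$$\bar c=\frac1I\sum_jc_j\ge0.96c_*,\qquad\tilde c=\frac1{2I}\sum_jc_j\Big(1+\frac{E_{j,5}}{\sqrt q}\Big)\ge\frac{\bar c}3,$$

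where $E_{j,5}$ is the last coordinate of $E_j$. The number $\tilde c$ is the coefficient of $\nabla q$ in $\mathcal G$.

Let $E_j^0,E_j^1$ be the complex components of $E_j$, and put $y_j^m=\sqrt b\,a_j^m-\Psi u_j^m+E_j^m$. The gradient of $\Psi$ with respect to $a_j^m$ has the form $\rho_j^mu_j^m$ with $\rho_j^m\ge0$. Because $h$ saturates, $\rho_j^m=0$ whenever $|\operatorname{Re}(\bar u_j^ma_j^m)|\ge1/\sqrt I$.

The component of $\mathcal G$ belonging to $a_j^m$ is

$$\mathcal G_j^m=\frac{c_j\sqrt b}I\,y_j^m+w_j^ma_j^m-\Lambda\rho_j^mu_j^m, \tag{5}$$

where

$$\Lambda=2R^2\tilde c+\frac1I\sum_{m,j}c_j\operatorname{Re}(\bar u_j^my_j^m).$$

The coefficient $w_j^m\ge0$ comes from $\kappa$ and vanishes when $|a_j^m|\le1/\sqrt I$.

*Step 2: $\Lambda\ge0$.* If $\operatorname{Re}(\bar u_j^ma_j^m)\ge-1/\sqrt I$, then $\operatorname{Re}(\bar u_j^my_j^m)\ge-3$. Otherwise $\rho_j^m=0$, and (5) gives

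$$\frac{c_j}I\operatorname{Re}(\bar u_j^my_j^m)\ge-\frac{|\mathcal G_j^m|}{\sqrt b}.$$

Summing and applying Cauchy–Schwarz, we obtain

$$\Lambda\ge\Big(\frac{2R^2}3-6\Big)\bar c-\sqrt{\frac{2I}b}\,\|\mathcal G\|\ge4\bar c-\sqrt2\zeta .$$

This is nonnegative for small $\zeta$.

*Step 3: the registers align with their targets.* Fix $m$ and drop it from the notation. Put

$$p_j=\frac{c_jb}I+w_j,\qquad\mu_j=\frac{c_j\sqrt b}I\Psi+\Lambda\rho_j\ge\frac{c_j\sqrt b}{2I}.$$

A good client has $\mu_j\ge c_*\eta/(2\sqrt I)$. For small $\zeta$, at most $0.04I$ clients have $|\mathcal G_j|>c_*\eta/(40\sqrt I)$. So for at least $0.92I$ good clients, (5) gives

$$|p_ja_j-\mu_ju_j|\le|\mathcal G_j|+2\vartheta\mu_j\le\mu_j/10 .$$

Each of these clients satisfies $p_j|a_j|\ge0.9\mu_j$ and $\operatorname{Re}(\bar u_ja_j)\ge0.8|a_j|$. If it had $|a_j|\le1/\sqrt I$, then $w_j=0$ and $p_j|a_j|\le2\eta\mu_j$, a contradiction. Thus $\operatorname{Re}(\bar u_ja_j)\ge0.8/\sqrt I$.

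It follows that whenever register $[k]$ has target $s_k$, we have $\sigma_k\ge0.92-0.08>1/2$, and so $\beta_k=1$. In particular, $\partial_t\Psi=0$.

*Step 4: the clock cannot stop early.* Suppose $t\le2T$. Write $\partial_tu_j^m=\mathrm i\varphi_j^mu_j^m$, where the real numbers $\varphi_j^m$ are bounded by an absolute constant. Consider the direction

$$\dot t=1,\qquad\dot a_j^m=\mathrm i\varphi_j^ma_j^m .$$

By Step 1, its norm is bounded by an absolute constant.

Along this direction $\dot\Psi=0$, since $\partial_t\Psi=0$ and the gate does not depend on a rotating register. The moduli $|a_j^m|$ do not change, so $\dot q=-\eta$. Each complex component $z$ of $Z_j$ has $\dot z=\mathrm i\varphi_j^mz$, which is orthogonal to $z$. These components contribute to the derivative only through $E_j$. Therefore

$$\langle\mathcal G,\dot\xi\rangle\le-\tilde c\eta+O(\vartheta b\,\bar c)\le-\bar c\eta/4 .$$

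For small $\zeta$, this contradicts $\|\mathcal G\|\le\zeta\eta$. Hence $t>2T$. There $\beta_T=\Psi\ge1/2$, which forces $\sigma_T>1/4$. ∎

**The keys stay hidden.** Count the output as one further pass, and suppose that there are at most $T\lfloor I/8\rfloor$ passes in total. Divide them into consecutive blocks of $\lfloor I/8\rfloor$.

Define a modified oracle that, during block $k$, replaces $\beta_l$ by zero for every $l\ge k$. Its gate vanishes for $t\ge2k$. Its answer for client $j$ is therefore determined by $s_1,\dots,s_{k-1}$ and the single bit $s_{kj}$. We reveal this information to the algorithm.

Run the algorithm against the modified oracle, and consider a query in block $k$. Condition on the algorithm's randomness and on everything revealed so far. For each $l\ge k$, at most $I/8$ bits of $s_l$ are known, and the others are independent uniform signs. Since $|h|\le1$, Hoeffding's inequality gives

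$$\Pr(\sigma_l\ge1/4)\le e^{-I/128}.$$

As $T\le\sqrt I$, a union bound shows that, except with probability $T^2Ie^{-I/128}\le1/2$, every query in every block $k$ has $\sigma_l<1/4$ for all $l\ge k$.

On this event, the deleted locks vanish in a neighborhood of each query. The true and modified oracles then give the same answers, so the two runs coincide. The output has $\sigma_T<1/4$, and by Lemma C it is not a solution for any choice of heads.

Averaging over the keys gives a fixed instance on which the algorithm fails with probability at least $1/2$. Finally,

$$T\lfloor I/8\rfloor\asymp\frac{I^{3/2}}{\sqrt b}\asymp\frac{b^{5/2}}{\varepsilon^3}.$$

This proves (b). ∎

## Appendix C. Proof of Corollary 2

Substitute $\theta=(G/H)\theta'$. Both derivative bounds on the logits become $b=G^2/H$, and the tolerance becomes $\varepsilon'=\varepsilon G/H$. By hypothesis, $b$ is large and $\varepsilon'b$ is small.

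For the upper bounds, write the logits as $W\phi$ with the fixed head $W=b\,\mathrm{Id}$. Take $B=\sqrt K\,b$ and treat each example as a client. Run both algorithms without head updates or head tests, with $\mathcal L$ in place of $\mathcal L_\lambda$, $\Phi$ and $\Phi^{\bar\theta}$. Inequalities (2) and (3) hold for a fixed head by the same proof. The bound $\|\phi\|\le1$ was used only for head gradients and head refits. Appendix A therefore gives $O(b/\varepsilon'^2)$ full-batch passes and $O(b^{5/2}/\varepsilon'^3)$ single-example passes.

For the lower bounds, fix every head in Lemma B at $(b/20,-b/20)$, so that $v=1/20$. The logits then have first and second derivatives of norm at most $b$. Part (i) follows from $\mathcal L(\theta')\le\mathcal L(0)+1/10\le0.46$. Part (ii) is unchanged. Part (iii) holds without exceptional clients, because $v>v_1$. A pass on one example reveals no more than a pass on its client. Appendices B.2 and B.3 therefore give matching lower bounds.

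It remains to note that $b/\varepsilon'^2=H/\varepsilon^2$ and $b^{5/2}/\varepsilon'^3=G^2\sqrt H/\varepsilon^3$. ∎
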